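\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\As}{\mathcal A}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ms}{\mathcal M}
\newcommand{\Sx}{{S^\bullet}}
\newcommand{\Sd}{{S^\diamond}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\tle}{\trianglelefteq}
\newcommand{\exavi}{\textsc{ExAVI}\xspace}
\newcommand{\exaq}{\textsc{ExAQ}\xspace}
\newcommand{\exah}{\textsc{ExAH}\xspace}

\title{The Minimax Regret of Markov Decision Processes\\ with Exogenous Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

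\begin{document}
\maketitle

\begin{abstract}
In a partially controllable Markov decision process, a controllable variable with known dynamics evolves alongside an unknown Markov chain that actions cannot affect. Maran, Salaorni and Restelli proved that greedy planning in the empirical model has regret $\Ot(H^2\sqrt{\Sx K}+H^3\Sx^2)$ over $K$ episodes of length $H$, where $\Sx$ is the number of exogenous states. Their lower bound is $\Omega(\sqrt{\Sx K})$. We determine the minimax regret up to universal constants. With $A$ actions, $\Sd$ controllable states and i.i.d.\ initial states, it is
\[
\Theta\Big(\min\Big\{HK,\ \sqrt{H^3\Sx K\,\min\{\log A,\ \log\Sd,\ \Sx\}}\Big\}\Big)
\]
for every $K$, and their algorithm attains it without modification. For adversarial initial states we improve both terms of their bound, and we show that a lazy variant has regret $\Ot(\sqrt{H^3\Sx K})$ with no additive term. We also give a model-free algorithm whose expected regret under i.i.d.\ initial states is at most $\sqrt{H^3\Sx K\log(A)/2}$, however large the controllable space is.
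\end{abstract}

\section{Introduction}

An agent that operates a battery, a warehouse or a small portfolio usually knows what its decisions do to the stock it holds. What it must learn is the behavior of prices, demand or weather, and it observes these whatever it does. Reinforcement learning (RL) should therefore be much cheaper in such systems than in a generic Markov decision process (MDP).

Maran, Salaorni and Restelli~\cite{maran} formalize this situation as a \emph{Partially Controllable MDP} (PCMDP). Their main theorem concerns \exavi, which estimates the exogenous chain and plans greedily in the resulting model. It states that, with high probability, the regret satisfies
\begin{equation}\label{eq:source}
R_K\le \Ot\big(H^2\sqrt{\Sx K}+H^3\Sx^2\big).
\end{equation}
They also obtain $\Ot(\sqrt{H^5\Sx K})$ for a model-free method, \exaq, and a lower bound of $\Omega(\sqrt{\Sx K})$.

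Three gaps remain. First, the upper and lower bounds differ by a factor $H^2$. Second, the additive term makes~\eqref{eq:source} vacuous until $K$ exceeds $H^2\Sx^2$. Third, $\Ot$ hides powers of $\log\Sd$, which is large when the controllable state is a long vector of inventories or pending orders. The general theory of RL with feedback graphs~\cite{dann} yields a better leading term for an optimistic algorithm, but it has the last two drawbacks as well.

We show that the minimax regret is governed by $H$, $\Sx$, $K$ and the single further quantity
\begin{equation}\label{eq:L}
L:=\min\{\log_2A,\ \log_2\Sd,\ \Sx\}.
\end{equation}
Our contributions, compared with earlier bounds in Table~\ref{tab}, are the following.
\begin{enumerate}
\item For a fixed or i.i.d.\ initial state, \exavi has expected regret $\mathcal O(\sqrt{H^3\Sx LK})$ for every $K$, with no hidden logarithm and no additive term (Theorem~\ref{thm:main}).
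\item For arbitrary initial states, which is the protocol stated in~\cite{maran}, we improve the two terms of~\eqref{eq:source} by factors $\sqrt H$ and $H$. Lazy updates remove the second term (Theorem~\ref{thm:adv}).
\item We introduce a model-free algorithm, \emph{Exogenous-Aware Hedge} (\exah), with expected regret at most $\sqrt{H^3\Sx K\log(A)/2}$ for i.i.d.\ initial states (Theorem~\ref{thm:free}).
\item We prove a lower bound that matches Theorem~\ref{thm:main} in all of $H,\Sx,\Sd,A,K$ at once (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:frame} fixes the setting, Section~\ref{sec:alg} states the results, and Section~\ref{sec:rel} discusses earlier work. All proofs are in Appendix~\ref{app}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Initial states & Regret\\
\midrule
\exavi~\cite{maran} & arbitrary & $\Ot(H^2\sqrt{\Sx K}+H^3\Sx^2)$\\
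\exaq~\cite{maran} (model-free) & arbitrary & $\Ot(\sqrt{H^5\Sx K})$\\
Optimism with feedback graphs~\cite{dann} & arbitrary & $\Ot(\sqrt{H^3\Sx K}+H^3\Sx\widehat S)$\\
Lower bound~\cite{maran} & fixed & $\Omega(\sqrt{\Sx K})$\\
\midrule
\exavi, Theorem~\ref{thm:main} & i.i.d. & $\mathcal O(\sqrt{H^3\Sx LK})$\\
\exavi, Theorem~\ref{thm:adv} & arbitrary & $\Ot(\sqrt{H^3\Sx K}+H^2\Sx^2)$\\
Lazy \exavi, Theorem~\ref{thm:adv} & arbitrary & $\Ot(\sqrt{H^3\Sx K})$\\
\exah, Theorem~\ref{thm:free} (model-free) & i.i.d. & $\sqrt{H^3\Sx K\log(A)/2}$\\
Lower bound, Theorem~\ref{thm:lower} & i.i.d. & $\Omega(\min\{HK,\sqrt{H^3\Sx LK}\})$\\
\bottomrule
\end{tabular}
\caption{Regret in PCMDPs. Here $\widehat S\le\Sx\Sd$ is the largest number of successors of a state-action pair.}\label{tab}
\end{table}

\section{Framework Formulation}\label{sec:frame}

We consider episodic MDPs with horizon $H$, finite state and action spaces $\Ss,\As$ of sizes $S,A$, kernels $p_1,\dots,p_{H-1}$, and rewards $r_h:\Ss\times\As\to[0,1]$ for $h\in[H]$. Logarithms without a subscript are natural.

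\paragraph{Value Functions and Bellman Operators.}
We write $V_h^\pi$ for the expected reward that policy $\pi$ collects from step $h$ on, and $V_h^\star,Q_h^\star$ for the optimal value functions. We fix a deterministic policy $\pi^\star$ that is optimal from every state and step. For $f:\Ss\to\R$, let
\[
P_h[f](s,a)=\sum_{s'}p_h(s'|s,a)f(s'),\qquad \V_h[f]=P_h[f^2]-P_h[f]^2 .
\]
Value functions at step $H+1$ and transition operators at step $H$ are zero.

\paragraph{Agent's Regret.}
The agent plays policy $\pi_k$ in episode $k$, which starts at $s_1^k$. Its regret is
\[
R_K=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big)\le HK.
\]
Under \emph{i.i.d.\ starts}, each $s_1^k$ is drawn afresh from an unknown distribution $\mu$. A fixed initial state is a special case. Under \emph{arbitrary starts}, $s_1^k$ is chosen by an adversary who knows the MDP and all earlier episodes.

\subsection{The PCMDP Framework}

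\begin{defin}[\cite{maran}]
A PCMDP has states $s=(x,z)\in\Ss^\diamond\times\Ss^\bullet$ and kernels
\[
p_h(x',z'|x,z,a)=p_h^\diamond(x'|x,z,a)\,p_h^\bullet(z'|z).
\]
The agent observes both components. It knows $r$ and $p^\diamond$, but not $p^\bullet$.
\end{defin}

We call $x$ the controllable and $z$ the exogenous component, and put $\Sd=|\Ss^\diamond|$ and $\Sx=|\Ss^\bullet|$. If one of $H,\Sx,\Sd,A$ equals $1$, the agent can compute an optimal policy without data. We therefore assume that all four are at least $2$, so that $L\ge1$. Throughout, $\delta\in(0,1)$.

\section{Algorithms}\label{sec:alg}

\subsection{Model-based Approach: \exavi}

\paragraph{Algorithm Structure.}
Let $n_h^k(z)$ be the number of episodes before the $k$-th whose exogenous state at step $h$ was $z$. Algorithm~\ref{alg:exavi} with $t_h^k(z)=n_h^k(z)$ is the \exavi algorithm of~\cite{maran}. In \emph{lazy} \exavi, $t_h^k(z)$ is the largest element of $\{0,1,2,4,8,\dots\}$ that does not exceed $n_h^k(z)$. Neither version has a bonus or a tuning parameter.

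\begin{algorithm}[ht]
\caption{\exavi~\cite{maran} and its lazy variant}\label{alg:exavi}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE For each $h<H$ and $z$, let $\widehat p_h^{\bullet}(\cdot|z)$ be the empirical law of the first $t_h^k(z)$ observed successors of $z$ at step $h$. Use the uniform law if $t_h^k(z)=0$.
\STATE Run value iteration in the model $(p^\diamond,\widehat p^\bullet,r)$ and play a deterministic greedy policy $\pi_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Guarantees.}
Our main result is the following.

\begin{thm}\label{thm:main}
Under i.i.d.\ starts, for every $K\ge1$, \exavi satisfies
\[
\E[R_K]\le180\sqrt{H^3\Sx LK}.
\]
Moreover, with probability at least $1-\delta$, $\ R_K\le180\sqrt{H^3K\,(\Sx L+\log(2/\delta))}$.
\end{thm}

The proof (Appendix~\ref{app:main}) has to overcome two obstacles.

The first is dependence. The transitions observed at step $h$ determine the visit counts at later steps, so the estimated kernel at step $h$ is correlated with the estimated value function at step $h+1$. Taking a supremum over all value functions avoids the problem, at the price of the $\Sx^2$ term in~\eqref{eq:source}. We instead reveal the data \emph{backwards in time}. Given the later steps, the value function is fixed and the samples at step $h$ are independent. They are biased, but the bias is controlled by the Hellinger distance between the empirical and true laws of $z_{h+1}$, which live on only $\Sx$ points.

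The second is the union bound over controllable states. All policies induce the same law of $z_h$. An extreme point of the set of state distributions with this marginal attaches a single $x$ to each $z$. From such a point there are only $A^{\Sx}$ ways to act, and each leads to a distribution with the correct marginal at the next step. A convexity argument then bounds the supremum over all policies as if there were only $A^{H\Sx}$ of them.

For arbitrary starts we obtain the same rate up to logarithms (Appendix~\ref{app:adv}).

\begin{thm}\label{thm:adv}
Let $\iota=\log(8HS^2AK/\delta)$. Under arbitrary starts, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] \exavi satisfies $R_K\le16\,\iota\sqrt{H^3\Sx K}+128\,\iota^2H^2\Sx^2$.
\item[(ii)] Lazy \exavi satisfies $R_K\le65\sqrt{H^3\Sx K\iota^3}$.
\end{enumerate}
\end{thm}

Part (i) is a variance-aware version of the analysis in~\cite{maran}. Part (ii) adapts the doubling and profile-counting argument of Zhang, Chen, Lee and Du~\cite{zhang} to a planner without optimism.

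\subsection{Model-free Approach: \exah}

\paragraph{Algorithm Structure.}
\exah (Algorithm~\ref{alg:exah}) stores only a stochastic policy. After each episode it replays the observed exogenous path backwards, for all controllable states, and applies an exponential-weights update. The normalizer of the update at step $h+1$ serves as the continuation value at step $h$. Like \exaq, it keeps a table of $HSA$ numbers and performs $\Sd A$ backups through $p^\diamond$ per step.

\begin{algorithm}[ht]
\caption{Exogenous-Aware Hedge (\exah)}\label{alg:exah}
\begin{algorithmic}[1]
\REQUIRE $p^\diamond$, $r$, learning rate $\eta>0$.
\STATE Let $\pi_h^1(\cdot|s)$ be uniform for all $h,s$.
\FOR{$k=1,\dots,K$}
\STATE Play $\pi_k=(\pi_h^k)_h$ and observe $z_1,\dots,z_H$. Set $\pi_{k+1}\gets\pi_k$.
\FOR{$h=H,\dots,1$, and for all $x$ and $a$,}
\STATE $Q_h(x,a)\gets r_h(x,z_h,a)+\sum_{x'}p_h^\diamond(x'|x,z_h,a)W_{h+1}(x')$ \quad (the sum is $0$ if $h=H$)
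\STATE $W_h(x)\gets\eta^{-1}\log\sum_{a'}\pi_h^k(a'|x,z_h)\exp(\eta Q_h(x,a'))$
\STATE $\pi_h^{k+1}(a|x,z_h)\gets\pi_h^k(a|x,z_h)\exp\big(\eta(Q_h(x,a)-W_h(x))\big)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Guarantees.}
The next bound, proved in Appendix~\ref{app:free}, is smaller than that of \exaq by a factor $H$ and does not involve $\Sd$.

\begin{thm}\label{thm:free}
Under i.i.d.\ starts, \exah with $\eta=\sqrt{8\Sx\log(A)/(HK)}$ satisfies
\[
\E[R_K]\le\sqrt{H^3\Sx K\log(A)/2}.
\]
With probability at least $1-\delta$, $\ R_K\le\sqrt{H^3\Sx K\log(A)/2}+2\sqrt{H^3K\log(2/\delta)}$.
\end{thm}

\paragraph{Lower Bound.}
Every factor in the expected regret bound of Theorem~\ref{thm:main} is necessary (Appendix~\ref{app:lower}).

\begin{thm}\label{thm:lower}
Let $H,\Sx,\Sd,A\ge2$ and $K\ge1$. For every algorithm there is a PCMDP of these sizes, with deterministic $p^\diamond$ and i.i.d.\ starts, on which
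\[
\E[R_K]\ge\frac1{1536}\min\Big\{HK,\sqrt{H^3\Sx LK}\Big\}.
\]
For $H\ge3$ the same holds with a fixed initial state and another universal constant.
\end{thm}

Theorems~\ref{thm:main} and~\ref{thm:lower}, together with $R_K\le HK$, give the minimax rate.

\begin{cor}
Under i.i.d.\ starts, for all $H,\Sx,\Sd,A\ge2$ and $K\ge1$, the minimax expected regret is within universal constant factors of $\min\{HK,\sqrt{H^3\Sx LK}\}$, and \exavi attains this rate.
\end{cor}

The lower bound also shows that \exah is optimal up to a constant when $A\le\min\{\Sd,2^{\Sx}\}$, and that lazy \exavi is optimal up to logarithms, for every $K$, under arbitrary starts.

\section{Related Works}\label{sec:rel}

The closest work is~\cite{maran}, to which the model and \exavi are due. Liang, Cheng, Sinclair and Du~\cite{liang} also study greedy planning with Markovian exogenous states, and obtain $\Ot(H^2\Sx\sqrt K)$ in the tabular case. Wan, Sinclair, Shah and Wainwright~\cite{wan} prove that the minimax regret with observed i.i.d.\ inputs of effective dimension $r$ is $\widetilde\Theta(H\sqrt{rK})$, and they discuss step-dependent and Markovian extensions. Their rates scale with the dimension of the unknown law, as ours does in the regime $L=\Sx$. Pla, Richard, Abeille and Perchet~\cite{pla} give PAC bounds, optimal up to logarithms, for discounted problems with i.i.d.\ contexts and known controllable dynamics. Learning by replaying exogenous traces is studied by Sinclair et al.~\cite{sinclair}.

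A PCMDP can be viewed as an MDP with side observations, in the sense of Dann, Mansour, Mohri, Sekhari and Sridharan~\cite{dann}. Their optimistic algorithm has regret $\Ot(H\sqrt{MK}+H^2M\widehat S)$, where $M$ is the size of a largest acyclic induced subgraph of the feedback graph. Here the graph is a union of $H\Sx$ cliques, which gives the entry in Table~\ref{tab}. Thus the exponent $3/2$ was already attainable with optimism, up to logarithms and for $K\gtrsim H^3\Sx\widehat S^2$. Theorem~\ref{thm:main} needs none of these three qualifications.

For generic MDPs, the total-variance argument that we use was developed in~\cite{azar13,azar17}. Zhang et al.~\cite{zhang} removed the additive term from the regret while keeping logarithmic factors. Zamir, Boone, Zurek and Chen~\cite{zamir} recently removed the logarithms from the leading term while keeping an additive term. Both bounds grow like $\sqrt{\Sd A}$ on a PCMDP. Zurek and Chen~\cite{zurek} show that plug-in planning is optimal up to constants in discounted MDPs with a generative model, where the visit counts are not random. Time reversal is used by Peng~\cite{peng} in an analysis of temporal-difference learning.

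\exah combines two known ideas. Running Hedge~\cite{freund} at each state, and weighting states by their probability under the comparator, comes from Even-Dar, Kakade and Mansour~\cite{evendar}. Passing log-normalizers backwards is the dilated-entropy update for game trees~\cite{hoda,kozuno}. Our observation is that this update still telescopes in a PCMDP, which is not a tree, with a potential of size only $H\Sx\log A$.

Our lower bound uses Assouad's method. It takes the uniformly drawn contexts from~\cite{maran} and spreads the difficulty over all steps, as Domingues et al.~\cite{domingues} do for generic MDPs. Rare exogenous events with lasting effects also appear in the lower bound of~\cite{pla}.

\section{Discussion and Conclusions}

Under i.i.d.\ starts, planning in the empirical model is minimax optimal for PCMDPs at every sample size. For a fixed number of actions, enlarging the controllable state space beyond $\Sd=A$ changes the minimax regret by at most a constant factor.

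\paragraph{Limitations and Future Work.}
Under arbitrary starts our bounds match only up to logarithms, and we do not know whether the additive term in Theorem~\ref{thm:adv}(i) is needed without lazy updates. \exah is analyzed only for i.i.d.\ starts, and its learning rate depends on $K$. The running time of every algorithm considered here still grows with $\Sd$. We have not optimized constants or run experiments.

\begin{thebibliography}{99}\small
\bibitem{agrawal} R.~Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans.\ Inf.\ Theory}, 66(10), 2020.
\bibitem{azar13} M.~G. Azar, R.~Munos, H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem{azar17} M.~G. Azar, I.~Osband, R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
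\bibitem{dann} C.~Dann, Y.~Mansour, M.~Mohri, A.~Sekhari, K.~Sridharan. Reinforcement learning with feedback graphs. \emph{NeurIPS}, 2020. arXiv:2005.03789.
\bibitem{domingues} O.~D. Domingues, P.~M\'enard, E.~Kaufmann, M.~Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem{evendar} E.~Even-Dar, S.~M. Kakade, Y.~Mansour. Online Markov decision processes. \emph{Math.\ Oper.\ Res.}, 34(3), 2009.
\bibitem{freund} Y.~Freund, R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J.\ Comput.\ Syst.\ Sci.}, 55(1), 1997.
\bibitem{hoda} S.~Hoda, A.~Gilpin, J.~Pe\~na, T.~Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. \emph{Math.\ Oper.\ Res.}, 35(2), 2010.
\bibitem{koolen} W.~M. Koolen, P.~Gr\"unwald, T.~van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. \emph{NeurIPS}, 2016.
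\bibitem{kozuno} T.~Kozuno, P.~M\'enard, R.~Munos, M.~Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. \emph{NeurIPS}, 2021.
\bibitem{liang} H.~Liang, J.~Cheng, S.~R. Sinclair, Y.~Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694, 2026.
\bibitem{maran} D.~Maran, D.~Salaorni, M.~Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.
\bibitem{peng} Y.~Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.
\bibitem{pla} C.~Pla, H.~Richard, M.~Abeille, V.~Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.
\bibitem{sinclair} S.~R. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. \emph{ICML}, 2023. arXiv:2207.06272.
\bibitem{wan} J.~Wan, S.~R. Sinclair, D.~Shah, M.~J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
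\bibitem{zamir} G.~Zamir, V.~Boone, M.~Zurek, Y.~Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
\bibitem{zhang} Z.~Zhang, Y.~Chen, J.~D. Lee, S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\bibitem{zurek} M.~Zurek, Y.~Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}

\appendix
\section{Proofs and Regret Analysis}\label{app}

\subsection{Results of General Interest}

We use the Azuma--Hoeffding inequality in the following form. A sum of $m$ martingale differences, each conditionally confined to an interval of length $c$, is at most $c\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$. Under i.i.d.\ starts, put $\Delta_k=\E_{s\sim\mu}[V_1^\star(s)-V_1^{\pi_k}(s)]$. For our algorithms $\pi_k$ is determined before $s_1^k$ is drawn. Hence $\E[R_K]=\sum_k\E[\Delta_k]$, and with probability at least $1-\delta/2$,
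\begin{equation}\label{eq:avg}
R_K\le\sum_{k=1}^K\Delta_k+H\sqrt{K\log(2/\delta)/2}.
\end{equation}

Let $\mathsf D(q',q)=\sum_u(\sqrt{q'(u)}-\sqrt{q(u)})^2$, and recall that $\mathsf D(q',q)\le\mathrm{KL}(q'\|q)$.

\begin{lem}[Agrawal~\cite{agrawal}]\label{lem:kl}
Let $\widehat q$ be the empirical law of $n$ independent samples from a law $q$ on $m$ points. Then $\E\exp(t\,\mathrm{KL}(\widehat q\|q))\le(1-t/n)^{-(m-1)}$ for $0\le t<n$. In particular, $\E\exp(n\,\mathsf D(\widehat q,q)/2)\le2^m$.
\end{lem}

From now on, $\E_\pi$ denotes expectation over a fresh episode $(s_h,a_h)_{h\le H}$ of policy $\pi$ in the \emph{true} PCMDP, with $s_h=(x_h,z_h)$ and with all data held fixed. The next two lemmas are standard, and they hold for any law of $s_1$.

\begin{lem}\label{lem:var}
For $f_1,\dots,f_H:\Ss\to[-H,H]$, $f_{H+1}=0$ and any $\pi$,
\[
\E_\pi\sum_{h<H}\V_h[f_{h+1}](s_h,a_h)\le2H\,\E_\pi\sum_{h\le H}\big|f_h(s_h)-P_h[f_{h+1}](s_h,a_h)\big|.
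\]
\end{lem}
\begin{proof}
The left side equals $\E_\pi\sum_{h\le H}\big(f_{h+1}(s_{h+1})^2-P_h[f_{h+1}](s_h,a_h)^2\big)$. Replacing $f_{h+1}(s_{h+1})^2$ by $f_h(s_h)^2$ increases the sum by $f_1(s_1)^2\ge0$. Now use $u^2-v^2\le2H|u-v|$ for $u,v\in[-H,H]$.
\end{proof}

Given an estimate $\widehat p^\bullet$, let $\widehat P_h$ and $\widehat V_h^\pi$ be the operators and values of the model $(p^\diamond,\widehat p^\bullet,r)$, and let $\widehat\pi$ be its greedy policy. For deterministic $\pi$, define
\[
\epsilon_h^\pi=(\widehat P_h-P_h)[\widehat V_{h+1}^\pi],\qquad T^\pi=\E_\pi\sum_{h<H}|\epsilon_h^\pi(s_h,a_h)|.
\]

\begin{lem}\label{lem:sim}
The mean of $V_1^\star(s_1)-V_1^{\widehat\pi}(s_1)$ over $s_1$ is at most $T^{\pi^\star}+T^{\widehat\pi}$. Moreover, for deterministic $\pi$,
\[
\E_\pi\sum_{h<H}\V_h[\widehat V_{h+1}^\pi](s_h,a_h)\le2H^2+2HT^\pi .
\]
\end{lem}
\begin{proof}
Along a trajectory of $\pi$,
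\begin{equation}\label{eq:res}
\widehat V_h^\pi(s_h)-P_h[\widehat V_{h+1}^\pi](s_h,a_h)=r_h(s_h,a_h)+\epsilon_h^\pi(s_h,a_h).
\end{equation}
Summing over $h$ and taking expectations gives $|\E_\pi[\widehat V_1^\pi(s_1)-V_1^\pi(s_1)]|\le T^\pi$. The first claim follows because $\widehat V_1^{\widehat\pi}\ge\widehat V_1^{\pi^\star}$. The second follows from~\eqref{eq:res} and Lemma~\ref{lem:var}.
\end{proof}

\subsection{Regret Bound for \exavi}\label{app:main}

Fix $n\ge1$ and consider episode $n+1$. The data are $n$ i.i.d.\ exogenous paths $(z_1^i,\dots,z_H^i)$. We use the following notation.
\begin{itemize}
\item $d_h$ is the law of $z_h$, which is the same under every policy, and $\Zs_h$ is its support. Exogenous states at step $h$ always range over $\Zs_h$.
\item $q_h(z,z')=d_h(z)p_h^\bullet(z'|z)$ is the law of $(z_h,z_{h+1})$.
\item $\widehat d_h$ and $\widehat q_h$ are the corresponding empirical laws, $D_h=\mathsf D(\widehat d_h,d_h)$, and $D_h'=\mathsf D(\widehat q_h,q_h)$.
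\item $\Gs_h=\sigma(z_j^i:i\le n,\ j\ge h)$, so that $\Gs_1\supseteq\dots\supseteq\Gs_H$.
\end{itemize}

Fix $\pi\in\{\pi^\star,\widehat\pi\}$ and put $f_h=\widehat V_h^\pi$. In both cases $f_h$ takes values in $[0,H]$ and depends on the data only through $\widehat p_h^\bullet,\dots,\widehat p_{H-1}^\bullet$. It is therefore $\Gs_h$-measurable. Fix $0<\lambda\le1/(16H)$, and for $h<H$ define
\begin{align*}
e_h(x,z)&=\sum_{z'}\big(\widehat p_h^\bullet(z'|z)-p_h^\bullet(z'|z)\big)f_{h+1}(x,z'),\\
v_h(x,z)&=\operatorname{Var}_{z'\sim p_h^\bullet(\cdot|z)}f_{h+1}(x,z'),\\
F_h(x,z)&=n\lambda\,\widehat d_h(z)\,|e_h(x,z)|-2n\lambda^2d_h(z)\,v_h(x,z).
\end{align*}
In these functions, $x$ stands for the controllable state at step $h+1$.

\subsubsection{One step, in reverse time}

\begin{lem}\label{lem:rev}
For $h<H$ and every deterministic map $y:\Zs_h\to\Ss^\diamond$,
\begin{align}
\E\Big[\exp\sum_zF_h(y(z),z)\,\Big|\,\Gs_{h+1}\Big]&\le2^{\Sx}\exp(2nD_{h+1}),\label{eq:rev}\\
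\sum_zF_h(y(z),z)&\le2nD_h'\qquad\text{almost surely.}\label{eq:pair}
\end{align}
\end{lem}
\begin{proof}
We need one elementary inequality. For $w\ge0$ and $|u|\le1$,
\begin{equation}\label{eq:elem}
wu\le u+u^2+2(\sqrt w-1)^2 .
\end{equation}
Indeed, with $t=\sqrt w-1$ we have $wu=u+2tu+t^2u$, where $2tu\le t^2+u^2$ and $t^2u\le t^2$.

For $\sigma\in\{-1,1\}^{\Zs_h}$, let
\[
\phi_\sigma(z,z')=\lambda\sigma(z)\Big(f_{h+1}(y(z),z')-\sum_{z''}p_h^\bullet(z''|z)f_{h+1}(y(z),z'')\Big).
\]
This function is $\Gs_{h+1}$-measurable, and $|\phi_\sigma|\le\lambda H\le1/4$. Write $q_h[g]=\sum_{z,z'}q_h(z,z')g(z,z')$. Then $q_h[\phi_\sigma]=0$ and $q_h[\phi_\sigma^2]=\lambda^2\sum_zd_h(z)v_h(y(z),z)$. Since $\widehat q_h(z,z')=\widehat d_h(z)\widehat p_h^\bullet(z'|z)$, also when $z$ is unvisited,
\begin{equation}\label{eq:signs}
\sum_zF_h(y(z),z)=\max_\sigma\Big\{\sum_{i=1}^n\phi_\sigma(z_h^i,z_{h+1}^i)-2n\,q_h[\phi_\sigma^2]\Big\}.
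\end{equation}
Fix $\sigma$ and write $\phi=\phi_\sigma$.

The sum over $i$ equals $n\,q_h[w\phi]$ with $w=\widehat q_h/q_h$. By~\eqref{eq:elem} it is at most $n\,q_h[\phi^2]+2nD_h'$. This proves~\eqref{eq:pair}.

For~\eqref{eq:rev}, condition on $\Gs_{h+1}$. The paths are independent Markov chains. Hence $z_h^1,\dots,z_h^n$ are conditionally independent, and $z_h^i$ has conditional law $q_h(\cdot,z_{h+1}^i)/d_{h+1}(z_{h+1}^i)$. Put $u=e^\phi-1$, so that $|u|\le1$, and now let $w(z,z')=\widehat d_{h+1}(z')/d_{h+1}(z')$. Then
\begin{align*}
\E\Big[\exp\sum_i\phi(z_h^i,z_{h+1}^i)\,\Big|\,\Gs_{h+1}\Big]
&=\prod_{i=1}^n\Big(1+\sum_z\frac{q_h(z,z_{h+1}^i)}{d_{h+1}(z_{h+1}^i)}\,u(z,z_{h+1}^i)\Big)\\
&\le\exp\big(n\,q_h[wu]\big)\\
&\le\exp\big(n\,q_h[u+u^2]+2nD_{h+1}\big),
\end{align*}
by $1+t\le e^t$ and~\eqref{eq:elem}. Because $|\phi|\le1/4$,
\[
u+u^2=e^{2\phi}-e^\phi=\phi+\sum_{j\ge2}\frac{2^j-1}{j!}\phi^j\le\phi+16\big(e^{1/2}-e^{1/4}-\tfrac14\big)\phi^2\le\phi+2\phi^2 .
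\]
So $q_h[u+u^2]\le2q_h[\phi^2]$, and each expression in braces in~\eqref{eq:signs} has conditional exponential moment at most $\exp(2nD_{h+1})$. Summing over the at most $2^{\Sx}$ sign vectors gives~\eqref{eq:rev}.
\end{proof}

\subsubsection{The supremum over policies}

For functions $G_h:\Ss^\diamond\times\Zs_h\to\R$, $h<H$, define
\[
\Gamma(G)=\max_{\pi'}\ \E_{\pi'}\sum_{h<H}\frac{G_h(x_{h+1},z_h)}{d_h(z_h)},\qquad s_1\sim\mu .
\]
The maximum is over all policies and is taken separately for each realization of the data.

\begin{lem}\label{lem:sup}
Suppose that each $G_h$ is $\Gs_h$-measurable and that $\E[\exp\sum_zG_h(y(z),z)\,|\,\Gs_{h+1}]\le1$ for every deterministic $y:\Zs_h\to\Ss^\diamond$. Then
\[
\E\exp\Gamma(G)\le\min\{A,\Sd\}^{(H-1)\Sx}.
\]
\end{lem}
\begin{proof}
\emph{The bound with $\Sd$.} We have $\Gamma(G)\le\sum_{h<H}M_h$, where $M_h=\max_y\sum_zG_h(y(z),z)$. Each $M_h$ is $\Gs_h$-measurable. Bounding the maximum over $y$ by a sum gives $\E[e^{M_h}|\Gs_{h+1}]\le\Sd^{\Sx}$. Condition successively on $\Gs_2,\dots,\Gs_H$.

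\emph{The bound with $A$.} Let $U_H=0$ and, for $h<H$ and $z\in\Zs_h$,
\[
U_h(x,z)=\max_a\Big\{\sum_{x'}p_h^\diamond(x'|x,z,a)\frac{G_h(x',z)}{d_h(z)}+P_h[U_{h+1}](x,z,a)\Big\}.
\]
Then $U_h$ is $\Gs_h$-measurable, and $\Gamma(G)=\langle\mu,U_1\rangle$ by dynamic programming. Let $\Ms_h$ be the set of distributions on $\Ss$ with exogenous marginal $d_h$. We show by backward induction that
\begin{equation}\label{eq:ind}
\E\exp\langle\nu,U_h\rangle\le A^{(H-h)\Sx}\qquad\text{for every deterministic }\nu\in\Ms_h .
\end{equation}
This is clear for $h=H$, and the case $h=1$, $\nu=\mu$ is the claim.

Let $h<H$. For $\chi:\Zs_h\to\Ss^\diamond$, let $\nu_\chi$ put mass $d_h(z)$ on the state $(\chi(z),z)$, for each $z$. Every $\nu\in\Ms_h$ is a convex combination of the $\nu_\chi$, with weights $\prod_z\nu(\chi(z)|z)$. The left side of~\eqref{eq:ind} is convex in $\nu$, so it suffices to treat $\nu=\nu_\chi$. We have
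\[
\langle\nu_\chi,U_h\rangle=\max_{\alpha:\Zs_h\to\As}\big\{g_\alpha+\langle\nu_\alpha',U_{h+1}\rangle\big\},
\]
where
\[
g_\alpha=\sum_z\sum_{x'}p_h^\diamond(x'|\chi(z),z,\alpha(z))\,G_h(x',z),\qquad
\nu_\alpha'=\sum_zd_h(z)\,p_h(\cdot|\chi(z),z,\alpha(z)).
\]
For fixed $\alpha$, the distribution $\nu_\alpha'$ is deterministic, and it lies in $\Ms_{h+1}$ because actions do not affect the exogenous chain. Also, $g_\alpha$ is a convex combination of the sums $\sum_zG_h(y(z),z)$, with the deterministic weights $\prod_zp_h^\diamond(y(z)|\chi(z),z,\alpha(z))$. By convexity and the hypothesis, $\E[e^{g_\alpha}|\Gs_{h+1}]\le1$. Therefore
\[
\E\exp\langle\nu_\chi,U_h\rangle\le\sum_\alpha\E\Big[\E[e^{g_\alpha}|\Gs_{h+1}]\,\exp\langle\nu_\alpha',U_{h+1}\rangle\Big]\le A^{\Sx}A^{(H-h-1)\Sx}.\qedhere
\]
\end{proof}

To add up dependent error terms we use a variant of the notation of~\cite{koolen}. For a random variable $W$ and $c>0$, write
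\[
W\tle c\qquad\text{if}\qquad\E\exp(W/c)\le2^{\Sx L}.
\]
The relation is preserved if we decrease $W$, increase $c$, or multiply both by a positive number. By convexity of the exponential, $W_1\tle c_1$ and $W_2\tle c_2$ imply $W_1+W_2\tle c_1+c_2$, with no independence assumption. By the inequalities of Jensen and Markov, $W\tle c$ implies
\begin{equation}\label{eq:tail}
\E[W]\le c\,\Sx L,\qquad\mathbb P\big(W>c(\Sx L+\log(2/\delta))\big)\le\delta/2 .
\end{equation}
Lemma~\ref{lem:kl} gives $nD_h\tle2$ for every $h$.

\begin{lem}\label{lem:gamma}
$\Gamma(F)\tle6H$.
\end{lem}
\begin{proof}
If $L=\Sx$, then Lemma~\ref{lem:kl} gives $nD_h'\tle2$. By~\eqref{eq:pair},
\[
\Gamma(F)\le\sum_{h<H}\max_y\sum_zF_h(y(z),z)\le2n\sum_{h<H}D_h'\tle4H.
\]

Otherwise $L=\log_2\min\{A,\Sd\}$. Put $c_h=\Sx\log2+2nD_{h+1}$, which is $\Gs_{h+1}$-measurable, and $G_h(x,z)=F_h(x,z)-d_h(z)c_h$. Then $\Gamma(G)=\Gamma(F)-\sum_{h<H}c_h$, and by~\eqref{eq:rev} Lemma~\ref{lem:sup} applies to $G$. Thus
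\[
\E\exp\Big(\Gamma(F)-2n\sum_{h<H}D_{h+1}\Big)\le2^{(L+1)H\Sx}\le2^{2H\Sx L}.
\]
Jensen's inequality gives $\Gamma(F)-2n\sum_{h<H}D_{h+1}\tle2H$. Add $2n\sum_{h<H}D_{h+1}\tle4H$.
\end{proof}

\subsubsection{Regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $d_h(z)\le2\widehat d_h(z)+2\big(\widehat d_h(z)^{1/2}-d_h(z)^{1/2}\big)^2$ and $|e_h|\le H$. With the definition of $F_h$, these give
\begin{equation}\label{eq:pointwise}
|e_h(x,z)|\le\frac{2F_h(x,z)}{n\lambda\,d_h(z)}+4\lambda v_h(x,z)+2H\,\frac{\big(\widehat d_h(z)^{1/2}-d_h(z)^{1/2}\big)^2}{d_h(z)}.
\end{equation}
This holds for all $z\in\Zs_h$, visited or not. For $s=(x,z)$, the product form of the kernel and the law of total variance give
\[
\epsilon_h^\pi(s,a)=\sum_{x'}p_h^\diamond(x'|s,a)e_h(x',z),\qquad
\sum_{x'}p_h^\diamond(x'|s,a)v_h(x',z)\le\V_h[f_{h+1}](s,a).
\]
Evaluate~\eqref{eq:pointwise} at $(x_{h+1},z_h)$, apply $\E_\pi$, and sum over $h<H$. By Lemma~\ref{lem:sim},
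\[
T^\pi\le\frac{2\Gamma(F)}{n\lambda}+4\lambda(2H^2+2HT^\pi)+2H\sum_{h<H}D_h .
\]
Since $\lambda\le1/(16H)$, rearranging gives
\[
T^\pi\le16\lambda H^2+\frac4{n\lambda}\Big(\Gamma(F)+\frac n{16}\sum_{h<H}D_h\Big).
\]
By Lemma~\ref{lem:gamma}, the expression in parentheses is $\tle7H$. Adding the bounds for $\pi^\star$ and $\widehat\pi$ and using Lemma~\ref{lem:sim}, we get
\begin{equation}\label{eq:episode}
\Delta_{n+1}-32\lambda H^2\tle\frac{56H}{n\lambda}.
\end{equation}
If $\lambda>1/(16H)$, the left side is negative. So~\eqref{eq:episode} holds for every $\lambda>0$ and $n\ge1$.

For $B\ge1$, take $\lambda=\sqrt{B/(Hn)}$ and sum over $1\le n<K$. Since $\sum_{n<K}n^{-1/2}\le2\sqrt K$,
\[
\sum_{k=2}^K\Delta_k-64\sqrt{H^3BK}\tle112\sqrt{H^3K/B}.
\]
Apply~\eqref{eq:tail}, with $B=\Sx L$ for the expectation and $B=\Sx L+\log(2/\delta)$ for the tail. In each case the resulting bound on $\sum_{k\ge2}\Delta_k$ is $176\sqrt{H^3BK}$. The term $\Delta_1\le H$ and the last term of~\eqref{eq:avg} each add at most $\sqrt{H^3BK}$.
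\end{proof}

\subsection{Regret Bounds under Arbitrary Starts}\label{app:adv}

We first give a reduction that applies to both versions of Algorithm~\ref{alg:exavi}. Fix $0<\lambda\le1/(8H)$. Let $\widehat P_h^k$ be the estimated operator in episode $k$, and for $h<H$ define
\[
b_h^k(z)=\max_{f,x,a}\Big(\big|(\widehat P_h^k-P_h)[f]\big|-\lambda\V_h[V_{h+1}^\star]-\frac1{8H}\V_h[f-V_{h+1}^\star]\Big)_+(x,z,a).
\]
Here $f$ ranges over the two functions $\widehat V_{h+1}^{\pi^\star}$ and $\widehat V_{h+1}^{\pi_k}$ of the $k$-th model. The function $b_h^k$ takes values in $[0,H]$ and is determined by the first $k-1$ episodes. Put $B_k=\sum_{h<H}b_h^k(z_h^k)$.

\begin{lem}\label{lem:red}
With probability at least $1-\delta/2$, $\ R_K\le8\lambda H^2K+8\sum_kB_k+8H^2\log(2/\delta)$.
\end{lem}
\begin{proof}
Fix $k$, and let $\E_k$ condition on the earlier episodes and on $s_1^k$. Let $T=T^{\pi^\star}+T^{\pi_k}$, computed in the $k$-th model from the initial state $s_1^k$. Let $\gamma_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)\ge0$. Then $\E_\pi\sum_h\gamma_h(s_h,a_h)=V_1^\star(s_1^k)-V_1^\pi(s_1^k)$. This is $0$ for $\pi^\star$, and at most $T$ for $\pi_k$ by Lemma~\ref{lem:sim}.

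We apply Lemma~\ref{lem:var} twice. The residual of $V^\star$ is $r_h+\gamma_h\ge0$, and its expected sum is $V_1^\star(s_1^k)\le H$. So $\E_\pi\sum_h\V_h[V_{h+1}^\star]\le2H^2$ for both policies. By~\eqref{eq:res}, the residual of $\widehat V^\pi-V^\star$ along $\pi$ is $\epsilon_h^\pi-\gamma_h$. Hence
\[
\sum_{\pi\in\{\pi^\star,\pi_k\}}\E_\pi\sum_{h<H}\V_h[\widehat V_{h+1}^\pi-V_{h+1}^\star](s_h,a_h)\le4HT .
\]
The exogenous path has the same law under both policies. The definition of $b_h^k$ therefore gives $T\le4\lambda H^2+T/2+2\E_kB_k$, and so
\[
V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\le T\le8\lambda H^2+4\E_kB_k .
\]
Finally, $B_k\in[0,H^2]$ and $e^{-u}\le1-u/2$ on $[0,1]$. Thus $\exp\big(H^{-2}\sum_{j\le k}(\tfrac12\E_jB_j-B_j)\big)$ is a supermartingale. By Markov's inequality, $\sum_k\E_kB_k\le2\sum_kB_k+2H^2\log(2/\delta)$ with probability at least $1-\delta/2$.
\end{proof}

To bound $\sum_kB_k$, we realize the process as follows. For each $h<H$ and $z$, draw in advance an independent list of $K$ i.i.d.\ samples from $p_h^\bullet(\cdot|z)$. The $i$-th visit to $(h,z)$ reads the $i$-th entry. Let $\widehat P_h^{(t)}$ be the operator built from the first $t$ entries of the lists at step $h$. For fixed $g:\Ss\to[0,H]$, $s$, $a$, $t$ and $0<\kappa\le1/H$,
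\begin{equation}\label{eq:mgf}
\E\exp\Big(\kappa t\,\big|(\widehat P_h^{(t)}-P_h)[g](s,a)\big|-\kappa^2t\,\V_h[g](s,a)\Big)\le2 .
\end{equation}
Indeed, $t(\widehat P_h^{(t)}-P_h)[g](s,a)$ is a sum of $t$ independent copies of
\[
\psi(z')=\sum_{x'}p_h^\diamond(x'|s,a)g(x',z')-P_h[g](s,a),\qquad z'\sim p_h^\bullet(\cdot|z).
\]
This variable is centered, is bounded by $H$ in absolute value, and has variance at most $\V_h[g](s,a)$. Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to each of the two signs.

\begin{proof}[Proof of Theorem~\ref{thm:adv}(i)]
By~\eqref{eq:mgf}, Bernstein's inequality and union bounds, with probability at least $1-\delta/2$ the following hold for all $h,s,a,z,z'$ and $1\le t\le K$:
\begin{align*}
\big|(\widehat P_h^{(t)}-P_h)[V_{h+1}^\star](s,a)\big|&\le\lambda\V_h[V_{h+1}^\star](s,a)+\frac\iota{\lambda t},\\
\big|\widehat p_h^{\bullet,(t)}(z'|z)-p_h^\bullet(z'|z)\big|&\le\sqrt{\frac{2p_h^\bullet(z'|z)\,\iota}t}+\frac\iota t .
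\end{align*}
For any $g:\Ss\to[-H,H]$ the function $\psi$ above satisfies $|\psi|\le2H$. The second inequality and Cauchy--Schwarz then give, simultaneously for all such $g$,
\[
\big|(\widehat P_h^{(t)}-P_h)[g]\big|\le\sqrt{\frac{2\Sx\iota\,\V_h[g]}t}+\frac{2H\Sx\iota}t\le\frac{\V_h[g]}{8H}+\frac{6H\Sx\iota}t .
\]
Taking $g=f-V_{h+1}^\star$ shows that $b_h^k(z)\le(\iota/\lambda+6H\Sx\iota)/n_h^k(z)$ whenever $n_h^k(z)\ge1$. First visits contribute at most $H^2\Sx$ to $\sum_kB_k$, and $\sum_{t\le K}1/t\le\iota$. Hence
\[
\sum_kB_k\le H\Sx\iota^2/\lambda+7H^2\Sx^2\iota^2 .
\]
Apply Lemma~\ref{lem:red} with $\lambda=\min\{1/(8H),\ \iota\sqrt{\Sx/(HK)}\}$. It yields
\[
R_K\le16\,\iota\sqrt{H^3\Sx K}+64H^2\Sx\iota^2+56H^2\Sx^2\iota^2+8H^2\iota ,
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}(ii)]
Following~\cite{zhang}, we take a union bound over the possible update times. Let $\mathcal T=\{1,2,4,\dots\}\cap[K]$ and $J=|\mathcal T|\le\min\{K,2\iota\}$. A \emph{schedule} is an array $(t_h^k(z))$ with entries in $\mathcal T\cup\{0\}$ that is nondecreasing in $k$. It is determined by giving, for each $(h,z)$ and $t\in\mathcal T$, the first episode, if any, with $t_h^k(z)\ge t$. So there are at most $(K+1)^{H\Sx J}$ schedules.

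Fix a deterministic schedule. Together with the lists it defines $K$ models, each with an optimal value function and a value function of $\pi^\star$. Let $\mathcal V_{h+1}$ be the family of these $2K$ functions at step $h+1$. It depends only on the lists at steps after $h$. For $t\in\mathcal T$, define
\[
\xi_{h,z,t}=\max_{f\in\mathcal V_{h+1},\,x,\,a}\Big(\frac{\lambda t}2\big|(\widehat P_h^{(t)}-P_h)[f]\big|-\frac{\lambda^2t}4\V_h[f]\Big)_+(x,z,a).
\]
Fix $t$. Given the lists at steps after $h$, the variables $(\xi_{h,z,t})_z$ are independent. By~\eqref{eq:mgf} with $\kappa=\lambda/2$, each has conditional exponential moment at most $1+4K\Sd A\le e^\iota$. Integrating out the lists in the order $h=1,2,\dots$ gives $\E\exp\sum_{h,z}\xi_{h,z,t}\le e^{H\Sx\iota}$. Hence, with probability at least $1-\delta/2$, for all schedules and all $t\in\mathcal T$,
\[
\sum_{h,z}\xi_{h,z,t}\le H\Sx\iota+H\Sx J\log(K+1)+\log(2J/\delta)\le4H\Sx\iota^2 .
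\]

Apply this to the schedule that the algorithm actually follows. We have $\V_h[f]\le2\V_h[V_{h+1}^\star]+2\V_h[f-V_{h+1}^\star]$ and $\lambda\le1/(8H)$. Therefore $b_h^k(z)\le2\xi_{h,z,t}/(\lambda t)$ whenever $t_h^k(z)=t\ge1$. At most $t$ visits to $(h,z)$ occur while $t_h^k(z)=t$. Including first visits,
\[
\sum_kB_k\le H^2\Sx+\frac2\lambda\,J\cdot4H\Sx\iota^2\le H^2\Sx+\frac{16H\Sx\iota^3}\lambda .
\]
Lemma~\ref{lem:red} and $8H\le1/\lambda$ now give $R_K\le8\lambda H^2K+130H\Sx\iota^3/\lambda$ with probability at least $1-\delta$. For $\lambda>1/(8H)$ this inequality is trivial, because $R_K\le HK$. Take $\lambda=4\sqrt{\Sx\iota^3/(HK)}$.
\end{proof}

\subsection{Regret Bound for \exah}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We use two consequences of the product form of the kernel, valid under any Markov policy.
\begin{enumerate}
\item[(a)] Given the whole exogenous path, $x_1$ has law $\mu(\cdot|z_1)$, and the controllable state evolves by the kernels $p_h^\diamond(\cdot|\cdot,z_h,\cdot)$.
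\item[(b)] Given $z_h$, the variable $x_h$ is independent of $(z_{h+1},\dots,z_H)$.
\end{enumerate}
We set $W_{H+1}=0$. By backward induction, $0\le W_h\le H-h+1$.

\emph{Step 1: the potential.} Let $\Zs_h$ be the support of $z_h$, and let $\nu_h^\star(\cdot|z)$ be the law of $x_h$ given $z_h=z$ under $\pi^\star$. Define
\[
\Phi_k=\sum_{h=1}^H\sum_{z\in\Zs_h}\sum_x\nu_h^\star(x|z)\log\frac1{\pi_h^k(\pi_h^\star(x,z)|x,z)} .
\]
Then $\Phi_k\ge0$ and $\Phi_1\le H\Sx\log A$. The update gives $\Phi_k-\Phi_{k+1}=\eta Y_k$, where
\[
Y_k=\sum_{h=1}^H\sum_x\nu_h^\star(x|z_h)\big(Q_h(x,\pi_h^\star(x,z_h))-W_h(x)\big)
\]
and $z_h,Q_h,W_h$ are those of episode $k$. Hence
\begin{equation}\label{eq:pot}
\sum_{k=1}^KY_k\le H\Sx\log(A)/\eta .
\end{equation}

\emph{Step 2: the mean of $Y_k$.} Condition on the first $k-1$ episodes. Let $\Hs_h=\sigma(z_h,\dots,z_H)$, with $\Hs_{H+1}$ trivial. For the analysis, run $\pi^\star$ along the exogenous path of episode $k$ as in (a), and call the result $(x_h^\star,a_h^\star)_h$. Put
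\[
\beta_h=Q_h(x_h^\star,a_h^\star)-W_h(x_h^\star),\qquad C_h=\beta_1+\dots+\beta_h .
\]
The functions $Q_h$ and $W_h$ are $\Hs_h$-measurable. By (b), $Y_k=\sum_h\E[\beta_h|\Hs_h]$, and so $\E[Y_k]=\E[C_H]$. By (a) and the definition of $Q_h$, the sum $C_h$ telescopes given the path:
\begin{equation}\label{eq:tele}
\E[C_h|\Hs_1]=\E\Big[\sum_{j\le h}r_j(x_j^\star,z_j,a_j^\star)+W_{h+1}(x_{h+1}^\star)-W_1(x_1^\star)\,\Big|\,\Hs_1\Big]\in[-H,H].
\end{equation}
In particular, $\E[Y_k]=\langle\mu,V_1^\star\rangle-\E[W_1(x_1^\star)]$.

By Jensen's inequality, for $h<H$,
\[
e^{\eta W_h(x)}\le\sum_a\pi_h^k(a|x,z_h)\,e^{\eta r_h(x,z_h,a)}\sum_{x'}p_h^\diamond(x'|x,z_h,a)\,e^{\eta W_{h+1}(x')}.
\]
Let $\mathsf R\in[0,H]$ be the total reward of a run of $\pi_k$ along the given path. Iterating the last inequality gives $e^{\eta W_1(x)}\le\E[e^{\eta\mathsf R}\,|\,\Hs_1,x_1=x]$. By Hoeffding's lemma, $W_1(x)\le\E[\mathsf R\,|\,\Hs_1,x_1=x]+\eta H^2/8$. Averaging over the path and over $x\sim\mu(\cdot|z_1)$, we obtain
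\begin{equation}\label{eq:drift}
\E[Y_k]\ge\Delta_k-\eta H^2/8 .
\end{equation}
Removing the conditioning and using~\eqref{eq:pot},
\[
\E[R_K]\le\frac{H\Sx\log A}\eta+\frac{\eta H^2K}8=\sqrt{H^3\Sx K\log(A)/2}.
\]

\emph{Step 3: concentration.} Condition again on the first $k-1$ episodes. Summation by parts gives
\[
Y_k-\E[Y_k]=\sum_{h=1}^H\big(\E[C_h|\Hs_h]-\E[C_h|\Hs_{h+1}]\big).
\]
Reveal the episodes in increasing order, and within each episode reveal $z_H,\dots,z_1$ in that order. The $HK$ summands are then martingale differences. By~\eqref{eq:tele}, each is conditionally confined to an interval of length $2H$. The Azuma--Hoeffding inequality, \eqref{eq:pot} and~\eqref{eq:drift} show that, with probability at least $1-\delta/2$,
\[
\sum_k\Delta_k\le\sqrt{H^3\Sx K\log(A)/2}+\sqrt{2H^3K\log(2/\delta)}.
\]
Combine this with~\eqref{eq:avg}, using $H\ge2$ and $\sqrt2+1/2\le2$.
\end{proof}

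\subsection{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
m=\lfloor\Sx/2\rfloor,\quad\ell=\min\{\lfloor\log_2A\rfloor,\lfloor\log_2\Sd\rfloor,m\},\quad\rho=\frac1{4H},\quad\varepsilon=\frac14\min\Big\{1,\sqrt{\frac{Hm\ell}K}\Big\}.
\]
Then $m\ge\Sx/3$, $\ell\ge\max\{1,L/3\}$ and $m+\ell\le\Sx$.

\emph{The instances.} The exogenous states are $m$ \emph{contexts} and $\ell$ absorbing \emph{shocks}. Actions and controllable states are vectors in $\{0,1\}^\ell$. Surplus states are unreachable, and surplus actions copy an existing one. Informally, $a_j=1$ buys one step of insurance against shock $j$. An instance is indexed by signs $\theta_{h,c,j}\in\{-1,1\}$ for $h<H$, $c\in[m]$, $j\in[\ell]$.
\begin{itemize}
\item An episode starts with $x=0$ and a uniformly drawn context.
\item From context $c$ at step $h<H$, the chain moves to shock $j$ with probability $\rho(1+\varepsilon\theta_{h,c,j})/\ell$. With the remaining probability it moves to a uniformly drawn context.
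\item In a context, action $a$ earns $\rho(H-h)\ell^{-1}\sum_j(1-a_j)\in[0,1]$, and the next controllable state is $a$.
\item In shock $j$, the controllable state does not change, and every action earns its $j$-th coordinate.
\end{itemize}
Only $p^\bullet$ depends on $\theta$. At each step a shock occurs with probability at most $1/(2H)$, and all contexts are equally likely. Thus $d_h^\theta(c):=\mathbb P_\theta(z_h=c)$ lies in $[1/(2m),1/m]$.

\emph{The gaps.} The optimal value in a context does not depend on the controllable state. Entering shock $j$ at step $h+1$ after action $a$ yields $(H-h)a_j$ in total. Therefore, up to a term that does not depend on $a$,
\[
Q_h^\star(x,c,a)=\frac{\rho\varepsilon(H-h)}\ell\sum_j\theta_{h,c,j}\,a_j .
\]
Let $\mathcal E_{k,h,c,j}^\theta$ be the event that $z_h^k=c$ and the $j$-th coordinate of $a_h^k$ differs from $(1+\theta_{h,c,j})/2$. The expected regret is the expected sum of the gaps $V_h^\star-Q_h^\star$ along the trajectories, so
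\begin{equation}\label{eq:gaps}
\E_\theta[R_K]=\sum_{k=1}^K\sum_{h<H}\sum_{c,j}\frac{\rho\varepsilon(H-h)}\ell\,\mathbb P_\theta(\mathcal E_{k,h,c,j}^\theta).
\end{equation}

\emph{Testing one sign.} Let $\theta$ and $\theta'$ differ only at $(h,c,j)$. Their transition laws from $c$ at step $h$ differ by $2\rho\varepsilon/\ell$ on shock $j$, and by the same total amount spread evenly over the contexts. Shock $j$ has probability at least $\rho/(2\ell)$, and the contexts have total probability at least $1/2$. Bounding the KL divergence between the two laws by their $\chi^2$ divergence, we find that it is at most
\[
\Big(\frac{2\rho\varepsilon}\ell\Big)^2\Big(\frac{2\ell}\rho+2\Big)\le\frac{16\rho\varepsilon^2}\ell=\frac{4\varepsilon^2}{H\ell}.
\]
The action $a_h^k$ is a function of the first $k-1$ exogenous paths, the prefix $(z_1^k,\dots,z_h^k)$, and the agent's internal randomness. These three objects are independent, and the last two have the same law under $\theta$ and $\theta'$. By the chain rule and data processing, the KL divergence between the two conditional laws of $a_h^k$ given $z_h^k=c$ is at most
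\[
K\,d_h^\theta(c)\,\frac{4\varepsilon^2}{H\ell}\le\frac{4K\varepsilon^2}{Hm\ell}\le\frac14 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The correct value of the $j$-th coordinate is different under $\theta$ and $\theta'$, while $d_h^\theta(c)=d_h^{\theta'}(c)$. Hence
\[
\mathbb P_\theta(\mathcal E_{k,h,c,j}^\theta)+\mathbb P_{\theta'}(\mathcal E_{k,h,c,j}^{\theta'})\ge\frac{d_h^\theta(c)}2\ge\frac1{4m}.
\]

\emph{Averaging.} For uniformly random $\theta$, each probability in~\eqref{eq:gaps} thus has mean at least $1/(8m)$. Some $\theta$ therefore satisfies
\[
\E_\theta[R_K]\ge\frac{K\rho\varepsilon}8\cdot\frac{H(H-1)}2\ge\frac{HK\varepsilon}{128}=\frac1{512}\min\big\{HK,\sqrt{H^3m\ell K}\big\}.
\]
Since $m\ell\ge\Sx L/9$, the first claim follows. For $H\ge3$, take the instances with horizon $H-1$ and prepend a step without reward that leads from a fixed state to their initial distribution. This proves the second claim.
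\end{proof}

\end{document}
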